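# Common Bishop-Phelps norms for variable ordering structures: a four-cone theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact scalarization of a variable ordering structure often requires all ordering cones to be Bishop-Phelps cones for one norm. We ask when a renorming can achieve this. We consider closed convex cones with nonempty interior in a normed space of dimension at least three, all contained in one cone with a bounded base. Suppose that any two of them have common interior points and are not nested. Then, apart from one degenerate configuration, a finite family has a common norm if and only if every four of its members have one. For infinite families, a uniform bound for the quadruples yields a common norm, with an estimate in which neither the dimension nor the number of cones appears. Four cannot be replaced by three, and no number works for the excluded configuration.

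**Key Words:** Vector optimization, variable ordering structure, Bishop-Phelps cone, renorming, Helly-type theorem.

**Mathematics subject classifications:** 90C29, 46B03, 52A35.

## 1 Introduction

In the model of preferences introduced by Yu [19], each point $y$ of the objective space carries its own cone $\mathcal D(y)$ of dominated directions. Eichfelder and Ha [5] characterized the resulting nondominated elements by a single scalar problem. They assumed that
$$\mathcal D(y)=\{u\mid \|u\|\le\phi(y)(u)\},$$
so that all ordering cones are Bishop-Phelps cones [3] for the same norm.

Eichfelder and Kasimbeyli [6] extended this approach to properly optimal elements. Their Corollary 4.7 keeps the above assumption. Their Theorems 5.8 and 5.11–5.14 use instead the separation property of Kasimbeyli [13] between an ordering cone and all its $\varepsilon$-conic neighborhoods. We will see that, for cones with nonempty interior and a bounded base in a strictly convex reflexive space, this is the same assumption.

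For one cone the assumption is mild. By Petschke's theorem [16], a nontrivial convex cone with a closed and bounded base is a Bishop-Phelps cone for some equivalent norm. That norm, however, depends on the cone. This leads to our question: *when does one renorming serve all cones of a variable ordering structure?*

Recent work treats the separation of two cones by a Bishop-Phelps cone [8, 9], equivalent norms adapted to one ordering cone [11], and the family of all Bishop-Phelps cones of a given norm [10]. We know of no earlier criterion for a prescribed family of cones to have a common norm.

Our results concern cones with nonempty interior that lie in one cone with a bounded base. The main one, Theorem 4.4, assumes that the cones overlap pairwise without being nested and do not form what we call a creased pencil. It shows that every obstruction to a common norm with uniform bounds is already visible on four cones. Examples show that three cones are not enough and that neither assumption can be omitted. We also give a linear feasibility test for finite polyhedral families, and a Helly-type bound for finite families of smooth cones in $\mathbb R^n$ that have a common interior point and may be nested.

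Several ideas come from elsewhere. The form of the main theorem follows the finiteness principles for Whitney's extension problem [4, 7]. Lemma 4.3(i) is an elementary fact on parallel redrawings [18]. In the dual space, our problem asks whether suitable translates of given cones are the visual cones of one convex body. For known apexes, the consistency of visual cones is studied in [17], and Theorem 3.4 is a tool of that kind. Proposition 3.5 is modeled on Afriat's inequalities [1]. The growth argument in Example 4.8 comes from the theory of convex functions with prescribed level sets [12].

Section 2 fixes the terminology. Section 3 solves the problem when the linear functionals are prescribed. Section 4 recovers the functionals from the cones and contains the main theorem and the examples. Section 5 returns to scalarization.

## 2 Preliminaries

Let $(Y,\|\cdot\|)$ be a real normed space with $\dim Y\ge3$ and dual space $(Y^*,\|\cdot\|_*)$. For a cone $K$, let $K^*$ be its dual cone and $\partial K$ its boundary. For $\phi\in Y^*$, the set $C(\phi):=\{u\mid\|u\|\le\phi(u)\}$ is a *Bishop-Phelps cone* (BP cone). We abbreviate $\{u\mid p(u)\le\phi(u)\}$ by $\{p\le\phi\}$.

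### 2.1 Variable ordering structure and common norms

Let $A\subset Y$ and $\mathcal D\colon A\to2^Y$. An element $\bar y\in A$ is *nondominated* if $\bar y\notin\{y\}+\mathcal D(y)$ for all $y\in A\setminus\{\bar y\}$. It is *weakly nondominated* if the same holds with $\operatorname{int}\mathcal D(y)$.

We list the distinct values of $\mathcal D$ as a family $(K_i)_{i\in I}$. All ordering cones are assumed to be closed and convex, to have nonempty interior, and to lie in some BP cone. The last condition means that they have a bounded base. The family is *acute* if there is one $\theta\in Y^*$ with
$$K_i\subset C(\theta)\quad\text{for all } i\in I. \tag{1}$$
Equivalently, $(\theta,1)$ lies in the augmented dual cone, in the sense of [6], of every $K_i$. Note that $\|\theta\|_*\ge1$.

If $K\subset C(\theta)$, a line through a point of $K$ parallel to $\ker\theta$ meets $K$ in a compact segment. Hence, in every dimension at least two,
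$$K=\partial K+\partial K. \tag{2}$$

**Definition 2.1.**

(a) A *representation* of $(K_i)_{i\in I}$ consists of a continuous sublinear function $p\colon Y\to\mathbb R$ and functionals $\phi_i\in Y^*$ with $K_i=\{p\le\phi_i\}$ and $\{p<\phi_i\}\neq\emptyset$ for all $i$.

(b) It has *bound* $M\ge1$ if $|p|\le M\|\cdot\|$ and, for every $i$, we have $\|\phi_i\|_*\le M$ and there is $e_i$ with $\|e_i\|\le1$ and $\phi_i(e_i)-p(e_i)\ge1/M$.

(c) It is a *BP representation* if $p$ is an equivalent norm. In this case we say that the family has a *common norm*. For a BP representation with bound $M$ we also require $\|\cdot\|\le Mp$.

For a norm $p$, the condition $\{p<\phi_i\}\ne\emptyset$ says that $\phi_i$ has dual norm greater than one. This is the condition used in [6] for weakly optimal elements.

Two families of functionals are *similar* if $\phi_i'=\lambda\phi_i+\eta$ for all $i$, with some $\lambda>0$ and $\eta\in Y^*$. If $(p,(\phi_i))$ is a representation, then so is $(\lambda p+\eta,(\lambda\phi_i+\eta))$.

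### 2.2 Separability

Let $U$ be the unit sphere and $B$ the closed unit ball. The *$\varepsilon$-conic neighborhood* of $K$ is $K_\varepsilon:=\operatorname{cone}((K\cap U)+\varepsilon B)$. Following [13], $K$ and $K_\varepsilon$ have the *separation property* if
$$\operatorname{cl}\operatorname{co}(K\cap U)\ \cap\ \operatorname{cl}\operatorname{co}\big((\partial K_\varepsilon\cap U)\cup\{0\}\big)=\emptyset. \tag{3}$$

## 3 Representations of families of cones

### 3.1 Basic properties

**Lemma 3.1.** *Let $(p,\phi)$ represent $K$, and put $g:=\phi-p$.*

*(i) $\operatorname{int}K=\{g>0\}$ and $\partial K=\{g=0\}$.*

*(ii) If the representation has bound $M$, then for all $u\in Y$,*
$$M^{-1}\operatorname{dist}(u,\partial K)\le|g(u)|\le2M\operatorname{dist}(u,\partial K).$$

*(iii) For every $\nu\in K^*\setminus\{0\}$ there is $t>0$ with $\phi-t\nu\le p$ on $Y$.*

*Proof.* The function $g$ is continuous and superlinear. Let $g(e)>0$. For $t\ge0$,
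$$g(u+te)\ge g(u)+tg(e),\qquad g(u-te)\le g(u)-tg(e).$$
This gives (i). If $\|e\|\le1$ and $g(e)\ge1/M$, it also gives a zero of $g$ within distance $M|g(u)|$ of $u$. The other inequality in (ii) holds because $g$ is $2M$-Lipschitz.

For (iii), the minimum of $\nu$ subject to $p-\phi\le0$ is zero, and $e$ is a Slater point. The Lagrange multiplier theorem [14, Section 8.3] gives $\mu\ge0$ with $\nu+\mu(p-\phi)\ge0$ on $Y$. Since $\nu\ne0$, we have $\mu>0$. Take $t=1/\mu$. □

By (i), the representations of a given family form a convex set. For acute families it does not matter whether $p$ is a norm.

**Lemma 3.2.** *An acute family with a representation has a BP representation. If the former has bound $M$, the latter can be chosen with bound $3M\|\theta\|_*$.*

*Proof.* Let $|p|\le M\|\cdot\|$ with $M\ge1$, and put $c:=M+1$. Then
$$\|u\|_e:=\max\{p(u)+c\theta(u),\ p(-u)-c\theta(u),\ \|u\|\}$$
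is a norm with $\|\cdot\|\le\|\cdot\|_e\le3M\|\theta\|_*\|\cdot\|$. For $u\in K_i$, the first entry is at least $\|u\|$ and the second is at most zero, by (1). Hence $\phi_i+c\theta-\|\cdot\|_e$ equals $\phi_i-p$ on $K_i$. Outside $K_i$ it is at most $\phi_i-p<0$. So $\|\cdot\|_e$ and the functionals $\phi_i+c\theta$ have the required properties. □

Every representation of a finite family has a bound. The next lemma extends this to continuous ordering maps on compact sets. We call $\mathcal D$ *inner continuous* if each $u\in\operatorname{int}\mathcal D(y_0)$ belongs to $\mathcal D(y)$ for all $y\in A$ near $y_0$.

**Lemma 3.3.**

*(i) If $|p|\le M\|\cdot\|$, $\phi\in Y^*$ and $\{p<\phi\}\subset C(\theta)$, then $\|\phi\|_*\le4M(1+\|\theta\|_*)$.*

*(ii) If $A$ is compact and $\mathcal D$ is inner continuous with an acute family of values, then every representation of this family has a bound.*

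*Proof.* (i) Choose $v\in\ker\theta$ with $\|v\|=1$, and let $\|h\|\le1/(2+2\|\theta\|_*)$. Then $h\pm v\notin C(\theta)$, so $\phi(h\pm v)\le p(h\pm v)\le2M$. Averaging gives $\phi(h)\le2M$.

(ii) Let $\phi_y$ be the functional of $\mathcal D(y)$. In view of (i), it remains to bound $m(y):=\sup_B(\phi_y-p)$ away from zero. Suppose $m(y_k)\to0$ and $y_k\to y_0$. For $u\in\operatorname{int}\mathcal D(y_0)$ and large $k$,
$$0\le\phi_{y_k}(u)-p(u)\le m(y_k)\|u\|.$$
Thus $p$ is additive on $\operatorname{int}\mathcal D(y_0)$, and by continuity on $\mathcal D(y_0)$. By (2) and Lemma 3.1(i), $p=\phi_{y_0}$ on $\mathcal D(y_0)$, a contradiction. □

### 3.2 Prescribed functionals

When the functionals are given, it suffices to test three cones at a time.

**Theorem 3.4.** *Let $\phi_i\in Y^*$, $i\in I$, and $L\ge1$. Suppose that for every $T\subset I$ with at most three elements there is $p_T$ such that $(p_T,(\phi_i)_{i\in T})$ represents $(K_i)_{i\in T}$ with bound $L$. Then there is $p$ such that $(p,(\phi_i)_{i\in I})$ represents the whole family with bound $2L^3$.*

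*Proof.* For each $j$, take the point $e_j$ belonging to $T=\{j\}$. Lemma 3.1(ii) gives $\operatorname{dist}(e_j,\partial K_j)\ge1/(2L^2)$. By the same lemma,
$$\phi_j(e_j)-p_T(e_j)\ge\delta:=1/(2L^3)\quad\text{whenever }j\in T.$$
Define the closed, bounded and convex sets
$$W_j:=\{w\in Y^*\mid \|w\|_*\le L,\ \ w\le\phi_j\text{ on }K_j,\ \ w(e_j)\le\phi_j(e_j)-\delta\},$$
and let $W:=\bigcap_jW_j$. Every linear $w\le p_T$ belongs to $W_j$ for all $j\in T$.

Fix $i\in I$ and $\nu\in K_i^*\setminus\{0\}$. The sets $J_j:=\{t\ge0\mid\phi_i-t\nu\in W_j\}$ are compact intervals. Lemma 3.1(iii), applied to $p_{\{i,j,k\}}$, shows that $J_j\cap J_k\ne\emptyset$. Hence all these intervals share a point $t$, and $t>0$ because $\phi_i\notin W_i$. Thus
$$\phi_i-t\nu\in W\quad\text{for some }t>0. \tag{4}$$

Put $p(u):=\sup_{w\in W}w(u)$. Then $|p|\le L\|\cdot\|$, $p\le\phi_j$ on $K_j$, and $p(e_j)\le\phi_j(e_j)-\delta$. If $u\notin K_i$, choose $\nu\in K_i^*$ with $\nu(u)<0$. Then (4) gives $p(u)>\phi_i(u)$. □

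For polyhedral cones, only finitely many $\nu$ matter, and the functionals can be treated as unknowns.

**Proposition 3.5.** *Let $(K_i)$ be a finite acute family in $\mathbb R^n$. Let $K_i$ be generated by a finite set $V_i$, let $N_i$ be its finite set of inner facet normals, and let $e_i\in\operatorname{int}K_i$. The family has a common norm if and only if there are $\phi_i\in Y^*$ and $t_{i\nu}\in\mathbb R$, $\nu\in N_i$, such that the functionals $w_{i\nu}:=\phi_i-t_{i\nu}\nu$ satisfy*
$$w_{i\nu}(v)\le\phi_j(v)\quad(v\in V_j),\qquad w_{i\nu}(e_j)<\phi_j(e_j) \tag{5}$$
*for all $i,j$ and $\nu\in N_i$. In that case $p:=\max w_{i\nu}$ and $(\phi_i)$ form a representation.*

*Proof.* Necessity follows from Lemma 3.1(i) and (iii). Conversely, (5) gives $p\le\phi_j$ on $K_j$ and $p(e_j)<\phi_j(e_j)$. With $j=i$ it gives $t_{i\nu}>0$, so that $p>\phi_i$ outside $K_i$. Now apply Lemma 3.2. □

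## 4 Crossing cones

Two cones *cross* if their interiors meet and neither contains the other. A family is *crossing* if any two members cross. For instance, distinct cones in $\mathbb R^n$ with equal solid angles and a common interior point form a crossing family.

### 4.1 Recovering the functionals

**Lemma 4.1.** *Let $(p,\phi_1,\phi_2)$ represent two crossing cones $K_1,K_2$. Put $\psi:=\phi_1-\phi_2$ and $H:=\ker\psi$.*

*(i) $H$ is a hyperplane that meets $\operatorname{int}K_1\cap\operatorname{int}K_2$. Moreover,*
$$\partial K_1\cap\partial K_2=H\cap\partial K_1=H\cap\partial K_2,$$
*and this set spans $H$.*

*(ii) Every other representation satisfies $\phi_1'-\phi_2'=\lambda\psi$ for some $\lambda>0$. If both representations have bound $M$, then $\lambda\le2M^2$.*

*Proof.* (i) Let $g_i:=\phi_i-p$, so that $g_1-g_2=\psi$. Choose $u\in\operatorname{int}K_1\setminus K_2$ and $v\in\operatorname{int}K_2\setminus K_1$. Then $\psi(u)>0>\psi(v)$.

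Let $e$ be a common interior point. By symmetry we may assume $\psi(e)\ge0$. The segment $[e,v]\subset\operatorname{int}K_2$ contains a point $h\in H$, and $g_1(h)=g_2(h)>0$. The displayed identities follow from Lemma 3.1(i). The cone $K_1\cap H$ has interior points relative to $H$, and $\dim H\ge2$. By (2), its relative boundary spans $H$.

(ii) By (i), $\psi':=\phi_1'-\phi_2'$ has kernel $H$. Also $\psi'(u)>0$, so $\psi'=\lambda\psi$ with $\lambda>0$. Since $\partial K_1$ spans $Y$, there is $z\in\partial K_1$ with $\psi(z)\ne0$. Let $g_2':=\phi_2'-p'$. Lemma 3.1(ii) yields
$$|\psi'(z)|=|g_2'(z)|\le2M\operatorname{dist}(z,\partial K_2)\le2M^2|g_2(z)|=2M^2|\psi(z)|.\qquad\square$$

Part (i) is already restrictive. Consider the cone
$$\{u\in\mathbb R^n\mid u_1+\dots+u_k\ge0,\ k=1,\dots,n\},\qquad n\ge3,$$
of the kind used for equitability [2], and its image under the exchange of $u_1$ and $u_2$. The two cones cross. Their boundaries share a relatively open piece of the hyperplane $u_1+\dots+u_n=0$, which misses their interiors. So they have no common norm.

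A cone $K$ is *smooth at* $u\in\partial K$ if $\{\nu\in K^*\mid\nu(u)=0\}$ is a ray. It is *smooth* if this holds at all nonzero boundary points.

**Definition 4.2.** A crossing family is a *pencil* if all intersections $\partial K_i\cap\partial K_j$, $i\neq j$, are equal to one set $\Gamma\neq\{0\}$. The pencil is *creased* if at each point of $\Gamma$ at least one member is not smooth.

In particular, smooth cones never form a creased pencil. Suppose that all pairs of a crossing family have representations, and put $H_{ij}:=\operatorname{span}(\partial K_i\cap\partial K_j)$. By Lemma 4.1(i), the family is a pencil exactly when all hyperplanes $H_{ij}$ coincide.

**Lemma 4.3.**

*(i) Let $(\phi_i)$ be distinct points of $Y^*$, not all on one line. If $\phi_i'-\phi_j'$ is a positive multiple of $\phi_i-\phi_j$ for all $i\ne j$, then $(\phi_i')$ is similar to $(\phi_i)$.*

*(ii) Let $(K_i)$ be a pencil that is not creased and whose pairs have representations. Then there are $\nu_i\in Y^*$ such that the functionals of every representation of every subfamily are similar to the corresponding $\nu_i$.*

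*Proof.* (i) Let $\phi_1,\phi_2,\phi_3$ be non-collinear. After a similarity, $\phi_1'=\phi_1$ and $\phi_2'=\phi_2$. If $\phi_i$ is off the line $\phi_1\phi_2$, then $\phi_i'$ lies on the two distinct lines $\phi_1\phi_i$ and $\phi_2\phi_i$. Hence $\phi_i'=\phi_i$. In particular $\phi_3'=\phi_3$. The remaining points are off the line $\phi_1\phi_3$, and the same argument applies.

(ii) Let all members be smooth at $u\in\Gamma$, and let $H:=\operatorname{span}\Gamma$. By Lemma 4.1 we can choose $h\in H$ interior to one member. It is then interior to all members, because the two functionals of each pair agree on $H$. Let $\nu_i\in K_i^*$ be determined by $\nu_i(u)=0$ and $\nu_i(h)=1$.

Given a representation $(p,(\phi_i))$ of a subfamily, choose a linear $w\le p$ with $w(u)=p(u)$. Then $\phi_i-w$ belongs to $K_i^*$ and vanishes at $u$. Therefore $\phi_i-w=t_i\nu_i$ with $t_i=\phi_i(h)-w(h)>0$. Since $h\in H$, this number does not depend on $i$. □

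### 4.2 Characterization results

**Theorem 4.4. (Four-Cone Theorem)** *Let $(K_i)_{i\in I}$ be an acute crossing family that is not a creased pencil. If every subfamily with at most four members has a representation with bound $M$, then the whole family has a BP representation with bound*
$$4\cdot10^5\,\|\theta\|_*\,M^{21}.$$
*In particular, a finite family of this kind has a common norm if and only if every subfamily with at most four members has one.*

*Proof.* By Lemma 3.2 we may assume $|I|\ge5$.

*Step 1.* We construct $(\phi_i)_{i\in I}$ with the following property:

(P) For every three-element set $T\subset I$, some representation of $(K_i)_{i\in T}$ with bound $M$ has functionals similar to $(\phi_i)_{i\in T}$.

For a pencil, take $\phi_i:=\nu_i$ from Lemma 4.3(ii). Otherwise there are indices, which we call $1,2,3$, with $H_{12}\ne H_{13}$. Fix the functionals $\phi_1,\phi_2,\phi_3$ of a representation of these three cones. They are not collinear.

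For any further index $i$, take a representation of $K_1,K_2,K_3,K_i$. By Lemmas 4.1(ii) and 4.3(i), we may normalize it so that its first three functionals are $\phi_1,\phi_2,\phi_3$. Call the fourth one $\phi_i$.

We claim that, for all $i\ne j$, the difference $\phi_i-\phi_j$ has the direction that Lemma 4.1(ii) assigns to the pair $K_i,K_j$. This is clear if $i$ or $j$ belongs to $\{1,2,3\}$. Otherwise, $\phi_i$ and $\phi_j$ both differ from the vertices of the triangle $\phi_1\phi_2\phi_3$. So each of them lies on at most one of its three side lines. Hence some side line, say $\phi_1\phi_2$, contains neither.

Take a representation of $K_1,K_2,K_i,K_j$, normalized so that its first two functionals are $\phi_1,\phi_2$. Lemma 4.3(i), applied to $\{1,2,i\}$ and to $\{1,2,j\}$, shows that the other two are $\phi_i$ and $\phi_j$. This proves the claim.

Now let $T$ be given. By adding one of the indices $1,2,3$ if necessary, we obtain $F\supset T$ with $|F|\le4$ such that $(\phi_i)_{i\in F}$ is not collinear. Take a representation of $(K_i)_{i\in F}$ with bound $M$. By the claim and Lemma 4.3(i), its functionals are similar to $(\phi_i)_{i\in F}$. Restriction to $T$ gives (P).

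*Step 2.* We control the similarities. Write the representation in (P) as
$$\big(q_T,(\lambda_T\phi_i+\eta_T)_{i\in T}\big).$$
Fix a triple $T_0$. After one similarity of the whole family $(\phi_i)$, we may assume $\lambda_{T_0}=1$ and $\eta_{T_0}=0$.

If two triples $T,T'$ share two indices, Lemma 4.1(ii) gives $\lambda_T/\lambda_{T'}\le2M^2$. Every triple is reached from $T_0$ in at most three such steps. Hence
$$\Lambda^{-1}\le\lambda_T\le\Lambda:=8M^6\quad\text{for all }T.$$
Fix $i_0\in T_0$. A triple containing $i$ and $i_0$ shows that $\|\phi_i-\phi_{i_0}\|_*\le2M\Lambda$. Therefore $\|\phi_i\|_*\le3M\Lambda$ for all $i$.

*Step 3.* Put $p_T:=(q_T-\eta_T)/\lambda_T$. For $i\in T$,
$$\phi_i-p_T=\lambda_T^{-1}(\lambda_T\phi_i+\eta_T-q_T).$$
The right-hand side is at most $2M\Lambda\|\cdot\|$ in absolute value. It is at least $1/(M\Lambda)$ at some point of $B$. Thus $(p_T,(\phi_i)_{i\in T})$ is a representation with bound $L:=5M\Lambda=40M^7$. Theorem 3.4 and Lemma 3.2 give a BP representation of the whole family with bound $6L^3\|\theta\|_*=384000\,\|\theta\|_*M^{21}$. □

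We have not tried to optimize the exponent.

For smooth cones in finite dimensions, nested pairs can be admitted if the length of chains is taken into account.

**Theorem 4.5.** *Let $(K_i)_{i\in I}$ be a finite acute family of smooth cones in $\mathbb R^n$, $n\ge3$, with a common interior point. Suppose that every chain under inclusion has at most $h$ members. Then the family has a common norm if and only if every subfamily with at most $(3n+5)h+3$ members has one.*

*Proof.* Only sufficiency needs proof. As in [15], group the cones by the length of the longest chain that ends in them. This splits $I$ into classes $I_1,\dots,I_r$ with $r\le h$, each of which is a crossing family. Choose two reference indices in each class, or one if the class is a singleton. Let $I_0$ be the set of all reference indices.

Consider a class with reference indices $a,b$, and fix the functionals $\phi_a^0,\phi_b^0$ of a representation of $K_a,K_b$. For any other $i$ in the class, extend them to the functionals $\phi_a^0,\phi_b^0,\phi_i^0$ of a representation of $K_a,K_b,K_i$. These three points are either non-collinear or belong to a pencil of smooth cones. In both cases, Lemmas 4.1 and 4.3 show that every representation of this triple has similar functionals. The similarity is determined by its values at $a$ and $b$. For a singleton class put $\phi_i^0:=0$.

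For $z=(\lambda_s,\eta_s)_{s\le r}\in\mathbb R^{r(n+1)}$ and $i\in I_s$, define $\phi_i(z):=\lambda_s\phi_i^0+\eta_s$. We have shown that the functionals of any representation of a subfamily indexed by $F\supset I_0$ are of the form $(\phi_i(z))_{i\in F}$.

For $|T|\le3$, let $P_T$ be the set of all $z$ for which $(\phi_i(z))_{i\in T}$ are the functionals of a representation of $(K_i)_{i\in T}$. This set is convex, since $\phi_i(z)$ is linear in $z$. Any $r(n+1)+1$ index sets $T$, together with $I_0$, contain at most
$$3(h(n+1)+1)+2h=(3n+5)h+3$$
indices. By hypothesis, the corresponding sets $P_T$ have a common point. Helly's theorem gives a point common to all $P_T$. Theorem 3.4 and Lemma 3.2 complete the proof. □

### 4.3 Sharpness

We work in $\mathbb R^3$ with coordinate functionals $x,y,z$, and put $e:=(0,0,1)$.

**Proposition 4.6.** *There is an acute crossing family of four polyhedral cones in $\mathbb R^3$, not a pencil, that has no common norm although any three of its members have one. Moreover, for each $N\ge2$ there is a finite acute creased pencil of polyhedral cones in $\mathbb R^3$ that has no common norm although any $N$ of its members have one.*

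The next two examples prove the two assertions.

**Example 4.7.** Let $P$ be the cuboctahedron with the twelve vertices
$$(\pm2,\pm2,3),\qquad(\pm2,0,3\pm2),\qquad(0,\pm2,3\pm2),$$
where the signs are independent. For $a,b\in\{\pm1\}$ put $\phi_{a,b}:=(ax+by+z)/3$. The plane $\phi_{a,b}=1$ cuts $P$ in a regular hexagon whose edges are edges of $P$. Each vertex lies on exactly two of the four hexagons.

Every edge $E$ lies in a triangular facet with equation $\pm x\pm y\pm(z-3)=4$. The origin lies strictly on the same side of this plane as $P$. Tilting the plane slightly, we find a linear functional $w_E$ that equals $1$ at the ends of $E$ and is less than $1$ at the other ten vertices.

For small $\varepsilon>0$, move the vertices $(2,2,3)$ and $(-2,-2,3)$ to $(2,2+\varepsilon,3)$ and $(-2,-2-\varepsilon,3)$. They belong to the hexagons $(1,-1)$ and $(-1,1)$. Let $K_{a,b}$ be generated by the six vertices of hexagon $(a,b)$ after this change. The family is acute, and $e$ is interior to all its members.

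*Any three cones have a common norm.* If the triple omits $(1,-1)$ or $(-1,1)$, keep the functionals $\phi_{a,b}$. If it consists of $(c,c)$, $(1,-1)$ and $(-1,1)$, subtract $c\varepsilon x/3$ from $\phi_{-c,c}$.

In each case, every generator belongs to at least one hexagon of the triple. If it belongs to two, their functionals agree on it. Rescale the generators so that these values are $1$. The twelve points obtained tend to the vertices of $P$ as $\varepsilon\to0$.

For small $\varepsilon$, we can therefore perturb each $w_E$ so that it has the same properties with respect to the new points. If $E$ is an edge of hexagon $i$ of the triple, then $\phi_i-w_E$ vanishes at two generators of $K_i$ and is positive at the other four. These are the six facet normals of $K_i$. Thus (5) holds, with $e_j$ the sum of the rescaled generators of $K_j$.

*The cones cross.* For any pair, the difference of the functionals just constructed is nonzero and vanishes at $e$. By (2), it takes both signs on the boundary of each of the two cones. So neither cone contains the other.

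*The four cones have no common norm.* Let $\chi_{a,b}$ be the functionals of a representation. By Lemma 4.1(ii), there are positive numbers $\alpha_b,\beta_a$ with
$$\chi_{1,b}-\chi_{-1,b}=\alpha_bx,\qquad\chi_{a,1}-\chi_{a,-1}=\beta_ay.$$
Furthermore,
$$\chi_{1,1}-\chi_{-1,-1}=\alpha_1x+\beta_{-1}y=\alpha_{-1}x+\beta_1y$$
is a multiple of $x+y$. Hence all four numbers are equal, and $\chi_{1,-1}-\chi_{-1,1}$ is a positive multiple of $x-y$. But Lemma 4.1(ii) requires it to be a multiple of $(2+\varepsilon)x-2y$, a contradiction.

Both $x=0$ and $y=0$ occur among the planes $H_{ij}$, so the family is not a pencil.

**Example 4.8.** Given $N\ge2$, choose $m$ with $2^{m-1}>Q+1$, where $Q:=2^{N+1}m$. Let $(\alpha_i^+,\alpha_i^-)$ be $(1,2)$ for odd $i$ and $(2,1)$ for even $i$. For $i=0,\dots,m$ put
$$a_i^\pm:=Q-\sum_{k=1}^i\alpha_k^\pm\ \ge\ 2^Nm,\qquad b_i:=2^{i-m}.$$
With $\nu^\pm:=z\mp y$, let $K_i$ be the cone with the four inner facet normals $\nu^\pm-a_i^\pm x$ and $\nu^\pm+b_ix$.

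Its section by $z=1$ is a quadrilateral around $(0,0)$, two of whose vertices are $(0,\pm1)$. As $i$ increases, the quadrilateral grows strictly in $x>0$ and shrinks strictly in $x<0$. So the cones form an acute creased pencil, and $\Gamma$ consists of the two rays through $(0,\pm1,1)$.

Let $\phi_j=s_jx$ and $w=\sigma x-\tau\nu^\pm$ with $\tau>0$. The functional $\phi_j-w$ vanishes at $(0,\pm1,1)$. It therefore lies in $K_j^*$ exactly when it is a nonnegative combination of the two facet normals that vanish there. Thus $w\le\phi_j$ on $K_j$ if and only if
$$s_j-b_j\tau\le\sigma\le s_j+a_j^\pm\tau. \tag{6}$$

*The family has no common norm.* Suppose that it has a representation. By Lemma 4.1 we may assume $\phi_j=s_jx$ with $d_j:=s_j-s_{j-1}>0$. For each $i$ and each sign, Lemma 3.1(iii) gives $\tau>0$ such that $\sigma=s_i+a_i^\pm\tau$ satisfies (6) for all $j$.

For $1\le i<m$, the choices $j=i-1$ and $j=i+1$ give
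$$d_i\le\alpha_i^\pm\tau,\qquad\alpha_{i+1}^\pm\tau\le d_{i+1}.$$
Using the sign with $\alpha_i^\pm=1$, we obtain $d_{i+1}\ge2d_i$. Hence $s_m-s_0\ge2^{m-1}d_1$.

Now take $i=0$ and the sign $+$. The right inequality of (6) for $j=1$ gives $\tau\le d_1$. The left inequality for $j=m$ gives $s_m-s_0\le(Q+1)\tau$. This contradicts the choice of $m$.

*Any $N$ members have a common norm.* Let $i_0<\dots<i_r$ with $1\le r<N$. Put
$$s_{i_0}:=0,\qquad s_{i_k}:=s_{i_{k-1}}+2^k(i_k-i_{k-1}).$$
Let $j$ range over the chosen indices, and define
$$\ell(\tau):=\max_j(s_j-b_j\tau),\qquad\rho^\pm(\tau):=\min_j(s_j+a_j^\pm\tau).$$
For $\tau\ge1$ we have $\ell(\tau)\le2^Nm\le\rho^\pm(\tau)$.

The lines with indices $i_{k-1}$ and $i_k$ in $\rho^\pm$ meet at a point of $[2^{k-1},2^k]$. These points are nondecreasing in $k$, while the slopes decrease. So every line attains the minimum at some $\tau\ge1$.

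The corresponding lines in $\ell$ meet at $2^k/\beta_k$, where $\beta_k$ is the mean of $b_l-b_{l-1}$ over $i_{k-1}<l\le i_k$. Since $\beta_k\le1$ and $\beta_{k+1}\ge2\beta_k$, these points are at least $1$ and nonincreasing in $k$. So every line attains the maximum at some $\tau\ge1$.

Consequently, for each facet normal $\nu$ of each chosen cone $K_i$, there is $\tau\ge1$ such that $w:=\phi_i-\tau\nu$ satisfies (6) for all chosen $j$. Also $w(e)=-\tau<0=\phi_j(e)$. Proposition 3.5 now applies.

**Remark 4.9.** (i) Both counterexamples extend to every normed space of dimension at least three. Write $Y=\mathbb R^3\oplus Z$ and replace each $K_i$ by $\{(u,v)\mid u-\|v\|e\in K_i\}$. The new families are again acute and crossing, and the first is again not a pencil.

In the representations constructed above, the functionals agree at $e$. We may thus assume $\phi_i(e)=0$, so that $p(e)<0$. Then $t\mapsto p(u-te)$ is nondecreasing. Hence $p(u-\|v\|e)$ is sublinear, and together with the $\phi_i(u)$ it represents the new cones. Conversely, every representation of the new cones restricts to one of the old cones.

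(ii) The crossing assumption cannot be omitted from Theorem 4.4. Add to Example 4.8 a cone $K=\{f\le0\}$, where $f:=\sqrt{x^2+y^2}-Rz$ and $R$ is so large that all $K_i\setminus\{0\}$ lie in $\operatorname{int}K$. The enlarged family is acute, has a common interior point, and is not a pencil.

Let $(p,(\phi_i))$ represent a subfamily of the old cones. Choose a multiple $\chi$ of $z$ with $\chi>p$ on $K\setminus\{0\}$. For large $t$, the function $\max\{p,\chi+tf\}$ equals $p$ on these cones. Together with the $\phi_i$ and $\chi$, it represents them and $K$. So any $N$ members of the enlarged family have a common norm, while the whole family has none.

## 5 Consequences for scalarization

We first relate common norms to the separation hypothesis of [6]. The interpolation of a BP cone between $K$ and $K_\varepsilon$ is due to [13]; see also [9, Theorem 3.12]. The proof below adds the passage to the limit.

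**Proposition 5.1.** *Let $Y$ be reflexive, and let $K\subset C(\theta)$ be a closed convex cone with nonempty interior. The following are equivalent.*

*(i) $K=C(\phi)$ for some $\phi$ with $\|\phi\|_*>1$.*

*(ii) The norm is not additive on $K$, and (3) holds for all $\varepsilon\in(0,1)$.*

*Proof.* Assume (i), and let $M$ be a bound of the representation $(\|\cdot\|,\phi)$. By (2) and Lemma 3.1(i), the norm is not additive on $K$.

Let $u\in\partial K_\varepsilon\cap U$. If some $k\in K$ had $\|u-k\|<\varepsilon/2$, then $\big\|u-k/\|k\|\big\|<\varepsilon$, and $u$ would be interior to $K_\varepsilon$. Thus $\operatorname{dist}(u,K)\ge\varepsilon/2$, and Lemma 3.1(ii) gives $\phi(u)\le1-\varepsilon/(2M)$. Since $\phi\ge1$ on $K\cap U$, condition (3) follows.

Assume (ii). The two sets in (3) are weakly compact and convex, and the second contains zero. So there is $\phi_\varepsilon\in Y^*$ that is greater than $1$ on the first and less than $1$ on the second. The convex set $\{\|\cdot\|<\phi_\varepsilon\}$ contains $K\setminus\{0\}$ and misses $\partial K_\varepsilon$. Hence it lies in $K_\varepsilon$.

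For $\varepsilon\le1/(2\|\theta\|_*)$ we have $K_\varepsilon\subset C(4\theta)$. By Lemma 3.3(i), the $\phi_\varepsilon$ remain bounded as $\varepsilon\to0$. Let $\phi$ be a weak* cluster point. Then $K\subset C(\phi)$.

If $\|u\|<\phi(u)$, then $u\in K_\varepsilon$ for arbitrarily small $\varepsilon$. For these $\varepsilon$ we have $\operatorname{dist}(u,K)\le\varepsilon\|u\|/(1-\varepsilon)$, so $u\in K$.

If $\|\phi\|_*\le1$, the norm would equal $\phi$ on $K$ and be additive there. Hence $\|\phi\|_*>1$, and $C(\phi)=\operatorname{cl}\{\|\cdot\|<\phi\}\subset K$. □

A strictly convex norm is never additive on a cone with nonempty interior. For such norms, the first condition in (ii) can be dropped.

**Corollary 5.2.** *Let the values of $\mathcal D$ on $A$ form an acute crossing family that is not a creased pencil. Suppose that this family is finite, or that $A$ is compact and $\mathcal D$ is inner continuous. Then the following are equivalent.*

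*(i) There is $M$ such that every subfamily with at most four members has a BP representation with bound $M$.*

*(ii) The values of $\mathcal D$ have a BP representation $(\|\cdot\|_e,(\phi(y))_{y\in A})$.*

*If $Y$ is reflexive, they are also equivalent to:*

*(iii) For some equivalent norm that is additive on no $\mathcal D(y)$, the cones $\mathcal D(y)$ and $\mathcal D(y)_\varepsilon$ have the separation property for all $y\in A$ and $\varepsilon\in(0,1)$.*

*When (i) holds, $\bar y\in A$ is nondominated if and only if it is the unique minimizer over $A$ of*
$$\zeta_{\bar y}(y):=\phi(y)(y-\bar y)+\|y-\bar y\|_e.$$
*It is weakly nondominated if and only if it is a minimizer.*

*Proof.* Theorem 4.4 gives (i) ⇒ (ii), and Lemma 3.3(ii) gives the converse. Proposition 5.1, applied to the new norm, gives (ii) ⇔ (iii).

The final assertions are the characterizations of [5] and [6, Corollary 4.7] in the norm $\|\cdot\|_e$. Indeed, $\zeta_{\bar y}(\bar y)=0$. By Lemma 3.1(i), $\zeta_{\bar y}(y)\le0$ means $\bar y-y\in\mathcal D(y)$, and $\zeta_{\bar y}(y)<0$ means $\bar y-y\in\operatorname{int}\mathcal D(y)$. □

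## 6 Conclusions

Petschke's renorming does not carry over from one ordering cone to a variable ordering structure. For acute crossing families other than creased pencils, the existence of a common norm with uniform bounds is decided by the subfamilies of four cones. The number four is optimal, and the exception is necessary. For finite families, and for inner continuous ordering maps on compact sets, the uniform bounds entail no loss of generality.

We have not determined the optimal number in Theorem 4.5, nor whether it must grow with the length of the chains. Finiteness principles for families that are not acute, or whose cones have empty interior, also remain open.
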